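# Markov Switching Component GARCH Model: Exact Stability and the Effect of Inactive Regimes

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines when the Markov switching component GARCH model has asymptotically finite moments of a given real order, assuming that the component for large shocks has positive coefficients. Two conditions are together necessary and sufficient. One concerns the linear Markov switching GARCH model formed by the large shock components. The other concerns the growth of the variance of a regime while that regime is not visited, and is expressed by the spectral radius of a killed Feynman–Kac operator. The critical cases are included, and the exponential growth rate of the moments is obtained in the unstable case. It follows that switching between stable regimes can produce an infinite variance. We also prove that the stability region is not semialgebraic, so that no finite matrix with semialgebraic entries can describe it through its spectral radius.

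*Keywords*: Component GARCH models, Markov switching, Stability, Moments, Feynman–Kac operator, Coupling.

*Mathematics Subject Classification*: 60J05, 60J10, 62M10.

## 1 Introduction

The ARCH and GARCH models of Engle [12] and Bollerslev [7] have been extended in many ways to let their coefficients vary in time. Ding and Granger [9] combined two GARCH components, and Bauwens and Storti [5] let the weights of the components depend on the past. The stability of nonlinear models with a single regime was studied by Cline and Pu [8] and by Meitz and Saikkonen [16], among others. A guiding idea of that work is that stability is decided by the form of the recursion at large values.

A second extension lets a hidden Markov chain select the regime. In the MS-GARCH model of Haas, Mittnik and Paolella [13], one variance recursion per regime runs in parallel. These recursions are linear, and the second moment is finite exactly when a finite matrix has spectral radius below one; see [13], Liu [15] and Abramson and Cohen [1]. Related criteria are given by Aknouche and Francq [2] for positive conditional mean models and by Tai [17] for affine recursions.

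Alemohammad, Rezakhah and Alizadeh [3] joined the two extensions in the MS-CGARCH model. Each regime has a component for large shocks, with coefficients $a_{0j},a_{1j},a_{2j}$, and a component for small shocks, with coefficients $b_{0j},b_{1j},b_{2j}$. Theorem 3.1 of the arXiv version of [3] states that the model is asymptotically stable in variance if and only if $\rho(\mathbf C)<1$, where $\rho$ denotes the spectral radius and $\mathbf C$ is a certain $K^2\times K^2$ matrix. The argument rests on an upper bound, so it addresses sufficiency only. It also replaces $b_{2j}+|a_{2j}-b_{2j}|$ by $a_{2j}$, which requires $b_{2j}\le a_{2j}$. The same authors later gave a sufficient matrix condition for a smooth transition model in which the coefficient of the lagged variance is constant [4].

In this paper we find the exact condition. For each order $s$ we define a number $\lambda(s)$ from the large shock components, and numbers $r_1(s),\dots,r_K(s)$ from the periods in which a regime is inactive. With $R(s)$ the largest of them, Theorem 3.1 below shows that $\mathbb E|y_t|^{2s}$ has a finite limit if $R(s)<1$, that it tends to infinity if $R(s)\ge1$, and that

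$$\lim_{t\to\infty}\big(\mathbb E|y_t|^{2s}\big)^{1/t}=\max\{1,R(s)\}.$$

The numbers $r_j(s)$ play no role when the coefficient of the lagged variance is constant. They arise here because a large variance need not produce large returns. While the chain stays away from regime $j$, the returns may be small, and the variance of regime $j$ is then updated with the coefficient $b_{2j}$ however large it has become. For this reason the linear model at infinity does not decide stability. If all $b_{2j}\le1$, the criterion for the variance reduces to an exact matrix condition. In general it does not, and we prove that it cannot be so reduced.

The paper proceeds as follows. Section 2 sets out the model and the assumptions. Section 3 studies the two sources of instability and proves the theorem. Section 4 contains examples, including counterexamples to both directions of the criterion of [3], and the result on matrix conditions. Section 5 concludes.

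## 2 Markov Switching Component GARCH Model

Let $\{Z_t\}$ be an irreducible aperiodic Markov chain on $E=\{1,\dots,K\}$, with transition matrix $P=(p_{ij})$ and stationary law $\pi$. The MS-CGARCH model is

$$y_t=\varepsilon_t\sqrt{H_{t,Z_t}},\qquad H_{t+1,j}=g_j(y_t)+\beta_j(y_t)H_{t,j},\quad j\in E, \tag{2.1}$$

where

$$g_j(y)=w_j(y)(a_{0j}+a_{1j}y^2)+(1-w_j(y))(b_{0j}+b_{1j}y^2),$$

$$\beta_j(y)=w_j(y)a_{2j}+(1-w_j(y))b_{2j},\qquad w_j(y)=\frac{1-e^{-\gamma_j|y|}}{1+e^{-\gamma_j|y|}}.$$

The following assumptions hold throughout.

**(A1)** $a_{0j},a_{1j},a_{2j},b_{0j},\gamma_j>0$ and $b_{1j},b_{2j}\ge0$.

**(A2)** The $\varepsilon_t$ are iid with variance one and independent of $\{Z_t\}$. Their density $f$ is even, bounded, strictly positive and nonincreasing on $[0,\infty)$. Moreover $s^*:=\sup\{s:\mathbb E|\varepsilon_0|^{2s}<\infty\}>1$.

All simulated and fitted models of [3] satisfy (A1). Assumption (A2) covers the normal law of [3], for which $s^*=\infty$, and also standardized Student laws. The order $s$ always lies in $(0,s^*)$.

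Since

$$e^{-\gamma_j|y|}\le 1-w_j(y)\le 2e^{-\gamma_j|y|}, \tag{2.2}$$

we can fix constants $0<c\le1\le B$ such that $c\le a_{1j}\le B$, $a_{2j}\le B$, $\beta_j\le B$ and

$$c(1+y^2)\le g_j(y)\le B(1+y^2),\qquad |g_j(y)-a_{1j}y^2|\le B. \tag{2.3}$$

Also $\beta_j(y)>0$ for $y\neq0$, and $\beta_j(y)\to a_{2j}$ as $|y|\to\infty$. The letters $C$ and $c'$ denote positive constants that may change from line to line.

The process $X_t=(Z_t,H_t)$ is a Feller chain on $S=E\times[c,\infty)^K$, and any positive initial vector leads into $S$ in one step. We write $\mathbb P_x$ and $\mathbb E_x$ for the chain started at $x=(z,h)$. A stationary solution is the chain started from an invariant law. Put $\|h\|=\max_j|h_j|$, and use the induced norm for matrices. By (2.3),

$$\min_jH_{t+1,j}\ge c\,y_t^2\ge c^2\varepsilon_t^2,\qquad \|H_{t+1}\|\le C(1+\varepsilon_t^2)\|H_t\|. \tag{2.4}$$

Fix $d$ such that any two regimes $z,z'$ are joined by a path $z=z_0,\dots,z_d=z'$ of positive probability with $\{z_0,\dots,z_{d-1}\}=E$. For any initial law, the moments $v_t=\mathbb E\|H_t\|^s$ satisfy

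$$c'v_t\le\mathbb E|y_{t+d}|^{2s}\le Cv_{t+d},\qquad v_{t+1}\ge c'v_t. \tag{2.5}$$

For the first inequality, choose $j$ with $H_{t,j}=\|H_t\|$. With conditional probability bounded below, $Z_{t+d}=j$ and $|\varepsilon_m|\ge1$ for $t\le m\le t+d$. On that event $\beta_j(y_m)\ge a_{2j}w_j(\sqrt c)>0$ for these $m$. The last inequality follows in the same way, and the middle one is clear. Thus we may work with $v_t$.

## 3 Statistical Properties of the Model

We first study the effect of large shocks, and then that of inactive regimes. The two are combined in Section 3.3.

### 3.1 Large shocks

Let $\mathbf a_i=(a_{i1},\dots,a_{iK})'$, let $\mathbf e_k$ be the $k$th unit vector, and let $\mathbf 1$ be the vector of ones. Define

$$A_t=\varepsilon_t^2\,\mathbf a_1\mathbf e_{Z_t}'+\operatorname{diag}(\mathbf a_2),\qquad \Phi_n=A_{n-1}\cdots A_0,\qquad M_n(s)=\max_z\mathbb E_z\|\Phi_n\|^s,$$

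with $\Phi_0=I$. The sequence $M_n(s)$ is submultiplicative, so

$$\lambda(s):=\lim_nM_n(s)^{1/n}=\inf_nM_n(s)^{1/n}$$

exists. This is the usual moment exponent of a product of random matrices, as in Kesten [14]. Write $\bar a=\max_ja_{2j}$ and $\underline a=\min_ja_{2j}$.

**Lemma 3.1.** *Let $\lambda=\lambda(s)$.*

*(a) $\bar a^s<\lambda$.*

*(b) $c'\lambda^n\le\mathbb E_z\|\Phi_n\|^s\le C\lambda^n$ for all $z$ and $n$.*

*(c) $\lambda(s')<\max\{1,\lambda\}$ for $0<s'<s$.*

**Proof.** (a) We have $\|\Phi_n\|\ge\prod_{t<n}\big(a_{2j}+a_{1j}\varepsilon_t^21_{\{Z_t=j\}}\big)$. By Jensen's inequality,

$$\log\lambda\ge s\log a_{2j}+s\pi_j\,\mathbb E\log(1+a_{1j}\varepsilon_0^2/a_{2j})>s\log a_{2j}.$$

(b) Let $L\ge1$ and $z'\in E$. Consider the event that $Z_0,\dots,Z_{d-1}$ visit every regime, $Z_d=z'$, and $|\varepsilon_t|\ge L$ for $t<d$. Its probability is at least some $p_L>0$, whatever $Z_0$ and $z'$ are. If $Z_t=k$ with $t<d$, the $(j,k)$ entry of $\Phi_d$ is at least $a_{2j}^{d-1-t}a_{1j}\varepsilon_t^2a_{2k}^t$. So on this event

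$$\Phi_dh\ge c_1L^2\|h\|\mathbf 1\quad\text{for all }h\ge0, \tag{3.1}$$

with $c_1>0$ independent of $L$. Taking $L=1$ and a regime $z'$ that attains $M_n=M_n(s)$ gives

$$\mathbb E_z\|\Phi_{d+n}h\|^s\ge c_2\|h\|^sM_n\ge c_2\|h\|^s\lambda^n. \tag{3.2}$$

This proves the lower bound. It also gives $M_{m+d+n}\ge c_2M_mM_n$, and iteration yields $\lambda^{n+d}\ge c_2M_n$.

(c) By Hölder's inequality $\log\lambda(\cdot)$ is convex, and $\lambda(0)=1$. This settles the case $\lambda\neq1$. For $\lambda=1$ it reduces the claim to $\lambda(s/2)<1$.

In that case put $V(z,h)=\liminf_n\mathbb E_z\|\Phi_nh\|^s$ for $h\ge0$, $h\ne0$. By (b) and (3.2), $c'\|h\|^s\le V(z,h)\le C\|h\|^s$. By Fatou's lemma, $\xi=V(Z_d,\Phi_dh)/V(z,h)$ satisfies $\mathbb E_z\xi\le1$. By (3.1), a fixed large $L$ gives $\mathbb P_z(\xi\ge4)\ge p_L$ for all $z$ and $h$. Hence

$$\mathbb E_z\sqrt\xi=\tfrac12\big(1+\mathbb E_z\xi-\mathbb E_z(\sqrt\xi-1)^2\big)\le1-p_L/2.$$

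Iterating, $M_{kd}(s/2)\le C(1-p_L/2)^k$, so $\lambda(s/2)<1$. ∎

The next lemma transfers the growth of the linear products to the nonlinear model with the loss of a constant factor only. This precision is needed when $\lambda(s)=1$.

**Lemma 3.2.** *Suppose $\lambda=\lambda(s)\ge1$. For every $L_0$ there are $L$ and $c'>0$ such that, for all $n$ and all $x=(z,h)$ with $\min_jh_j\ge L$,*

$$\mathbb E_x\Big[\|H_n\|^s;\ \min_{0\le t\le n}\|H_t\|>L_0\Big]\ge c'\lambda^n.$$

**Proof.** Put $\hat H_t=\Phi_t\mathbf 1$, $Y_t=\varepsilon_t^2\hat H_{t,Z_t}$ and $Y_{-1}=1$. Then $\|\hat H_t\|=\|\Phi_t\|$ and

$$\hat H_{t,j}=a_{2j}^t+a_{1j}\sum_{m=0}^{t-1}a_{2j}^{t-1-m}Y_m.$$

With maxima over $-1\le m<t$, it follows that

$$\|\hat H_t\|\le B(t+1)\max_m\bar a^{\,t-1-m}Y_m,\qquad \min_j\hat H_{t,j}\ge c\max_m\underline a^{\,t-1-m}Y_m.$$

By Lemma 3.1(a), choose $0<\delta<\min\{s,1/2\}$ with $\bar a^s\underline a^{-\delta}<\lambda$. By Lemma 3.1(b) and (c), $\mathbb E_zY_m^{s-\delta}\le C\lambda(s-\delta)^m$ and $\lambda(s-\delta)<\lambda$. Therefore, for some $\lambda_1<\lambda$,

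$$\mathbb E_z\Big[\|\hat H_t\|^s\big(\min_j\hat H_{t,j}\big)^{-\delta}\Big]\le C(t+1)^s\sum_{m=-1}^{t-1}(\bar a^s\underline a^{-\delta})^{t-1-m}\lambda(s-\delta)^m\le C\lambda_1^t.$$

Now $\|\hat H_{t+1}\|\le B(1+\varepsilon_t^2)\|\hat H_t\|$ and $Y_t\ge\varepsilon_t^2\min_j\hat H_{t,j}$. Also $\mathbb E[(1+\varepsilon_0^2)^s|\varepsilon_0|^{-2\delta}]<\infty$, because $f$ is bounded. Hence $\mathbb E_z[\|\Phi_{t+1}\|^sY_t^{-\delta}]\le C\lambda_1^t$.

Choose $\zeta>1$ with $\zeta^\delta\lambda_1<\lambda$, and let $\mathcal G_n=\{Y_t\ge\eta\zeta^t\text{ for }0\le t<n\}$. By the Markov property and Markov's inequality,

$$\mathbb E_z[\|\Phi_n\|^s;\mathcal G_n^c]\le\sum_{t<n}M_{n-t-1}(s)\,(\eta\zeta^t)^\delta C\lambda_1^t\le C\eta^\delta\lambda^n.$$

By Lemma 3.1(b) we can fix $\eta>0$ so small that $\mathbb E_z[\|\Phi_n\|^s;\mathcal G_n]\ge c'\lambda^n$ for all $z$ and $n$.

Let $w=\min_jw_j$ and $\gamma=\min_j\gamma_j$. From (2.1), $H_{t+1}\ge w(y_t)A_tH_t$. Take $L$ so large that

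$$\sum_{m\ge0}2\exp\big(-\gamma(L\eta\zeta^m/2)^{1/2}\big)\le\tfrac12,\qquad \min\{L,cL\eta/2\}>L_0.$$

We claim that $H_t\ge(L/2)\hat H_t$ on $\mathcal G_n$ for all $t\le n$. Suppose this holds up to time $t<n$. Then $y_m^2\ge L\eta\zeta^m/2$ for $m\le t$, so $\prod_{m\le t}w(y_m)\ge1/2$ by (2.2). This gives the claim at time $t+1$.

Finally, (2.4) gives $\|H_{t+1}\|\ge cL\eta/2>L_0$ on $\mathcal G_n$ for $t<n$. ∎

### 3.2 Inactive regimes

For $j\in J\subseteq E$, define an operator on bounded Borel functions on $S$ by

$$Q_{j,J}\varphi(x)=1_{\{z\notin J\}}\,\mathbb E_x[\beta_j(y_0)^s\varphi(X_1)],\qquad x=(z,h).$$

Let $r_{j,J}(s)$ be its spectral radius for the supremum norm. Write $Q_j=Q_{j,\{j\}}$ and $r_j(s)=r_{j,\{j\}}(s)$. Explicitly,

$$r_j(s)=\inf_{n\ge1}\Big(\sup_{x\in S}\mathbb E_x\Big[\prod_{t=0}^{n-1}\beta_j(y_t)^s;\ Z_0,\dots,Z_{n-1}\ne j\Big]\Big)^{1/n}, \tag{3.3}$$

and the infimum is also the limit as $n\to\infty$.

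The function $Q_{j,J}^n1$ does not depend on the coordinates $h_k$ with $k\in J$. In particular, for $K=2$ the operator $Q_j$ reduces to one acting on functions of a single variable. Let $P_j$ be $P$ with row and column $j$ deleted, and put $\rho(P_1)=0$ when $K=1$. Then

$$r_j(s)\le\max\{a_{2j},b_{2j}\}^s\rho(P_j),\qquad \rho(P_j)<1. \tag{3.4}$$

We need two tools. The first describes the chain when some of the initial variances are large.

**Lemma 3.3.** *Let $x_i=(z,h^i)$ with $h^i\to h^\infty\in[c,\infty]^K$, and suppose $I=\{k:h^\infty_k=\infty\}$ is not empty. Let $x^\circ=(z,h^\circ)$, where $h^\circ$ is $h^\infty$ with its infinite coordinates replaced by $c$. Drive the chains started at $x_i$ and $x^\circ$ by the same regimes and innovations, and put $\tau=\min\{t\ge0:Z_t\in I\}$. Almost surely, $y_t^i\to y_t^\circ$ for $t<\tau$ and $|y_t^i|\to\infty$ for $t\ge\tau$.*

**Proof.** Almost surely no innovation vanishes. Before time $\tau$, the coordinates outside $I$ evolve autonomously by continuous maps, which gives the first claim. For $k=Z_\tau$ we have $H^i_{\tau,k}\ge h^i_k\prod_{t<\tau}\beta_k(y_t^i)\to\infty$, so $|y^i_\tau|\to\infty$. Later times follow from (2.4). ∎

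The second tool compares two solutions $H,H'$ of the variance recursion that are driven by the same regimes $z_t$ and the same *returns* $y_t$. This type of comparison is due to the literature on observation driven models; see Douc, Doukhan and Moulines [10] and Doukhan and Neumann [11]. Here the recursion need not be a contraction, but it does contract relative differences. Put

$$D_{t,k}=\frac{|H_{t,k}-H'_{t,k}|}{\min\{H_{t,k},H'_{t,k}\}},\qquad e_t=\frac{y_t}{\sqrt{\min\{H_{t,z_t},H'_{t,z_t}\}}}.$$

Each step multiplies $H_{t,k}-H'_{t,k}$ by $\beta_k(y_t)\ge0$, so the order of the two coordinates is preserved. If $u$ is the smaller of them, then $D_{t+1,k}=D_{t,k}\,\beta_k(y_t)u/(g_k(y_t)+\beta_k(y_t)u)$. With $c_0=c/B$, (2.3) gives

$$D_{t+1,k}\le D_{t,k}\quad\text{for all }k,\qquad D_{t+1,k}\le\frac{D_{t,k}}{1+c_0e_t^2}\quad\text{if }z_t=k. \tag{3.5}$$

Let $f_u(y)=u^{-1/2}f(y/\sqrt u)$. The monotonicity of $f$ gives

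$$f_{u(1+D)}\ge(1+D)^{-1/2}f_u\ge e^{-D/2}f_u\qquad(D\ge0). \tag{3.6}$$

Formula (3.3) contains a supremum over a noncompact space. The next lemma is the main step of the paper. It shows that this supremum is attained, up to a constant factor, on a set that the chain reaches.

**Lemma 3.4.** *Suppose $r=r_j(s)>a_{2j}^s$. There are a set $J\neq E$ containing $j$ and a number $\theta_0>1/r$ with the following property. For $\theta\in[1/r,\theta_0]$ put*

$$G_N=\sum_{n=0}^N\theta^nQ_{j,J}^n1,\qquad\Gamma_N=\sup_SG_N.$$

*Then $\Gamma_N\ge(\theta r)^N$ and $\Gamma_N\to\infty$. Moreover there is $L\ge c$ such that, for every $L'>L$, there is $c'>0$ for which the following holds. For all large $N$, some $z_N\notin J$ satisfies*

$$G_N(z_N,h)\ge c'\Gamma_N\quad\text{for all }h\in[L,L']^K. \tag{3.7}$$

**Proof.** The radius $r_{j,J}(s)$ is nonincreasing in $J$ and vanishes for $J=E$. Choose a maximal $J\ni j$ with $r_{j,J}(s)=r$. Then choose $\theta_0>1/r$ such that

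$$\theta_0\,a_{2j}^s<1,\qquad\theta_0\,r_{j,J\cup\{k\}}(s)<1\quad\text{for all }k\notin J. \tag{3.8}$$

Write $Q=Q_{j,J}$ and $\Psi_n=\prod_{t<n}\beta_j(y_t)^s1_{\{Z_t\notin J\}}$, so that $Q^n1(x)=\mathbb E_x\Psi_n$.

We have $\Gamma_N\ge\theta^N\|Q^N\|\ge(\theta r)^N$. Suppose the nondecreasing sequence $\Gamma_N$ were bounded by $\Gamma$. Then $G=\lim G_N$ would satisfy $1\le G\le\Gamma$ and $\theta QG=G-1\le(1-1/\Gamma)G$. This forces $\theta r<1$, a contradiction. Hence $\Gamma_N\to\infty$.

Choose $x_N=(z_N,h^N)$ with $G_N(x_N)\ge\Gamma_N/2$ and $h^N_k=c$ for $k\in J$. For large $N$ we have $z_N\notin J$, since $G_N=1$ when the regime is in $J$.

*Step 1: the sequence $h^N$ is bounded.* Otherwise Lemma 3.3 applies along a subsequence, with a nonempty set $I$ disjoint from $J$. For fixed $m$ and $N\ge m$,

$$\tfrac12\Gamma_N\le\sum_{n<m}\theta^n\|Q^n\|+\theta^m\Gamma_N\,\mathbb E_{x_N}\Psi_m.$$

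Divide by $\Gamma_N$ and let $N\to\infty$ along the subsequence. On the event $\{\tau\wedge m=n\}$, the limit of $\Psi_m$ is at most

$$a_{2j}^{s(m-n)}\prod_{t<n}\beta_j(y_t^\circ)^s1_{\{Z_t\notin J\cup I\}}.$$

Bounded convergence therefore gives

$$\tfrac12\le\theta^m\sum_{n=0}^ma_{2j}^{s(m-n)}\|Q_{j,J\cup I}^n\|.$$

By (3.8), the right side tends to zero as $m\to\infty$, which is a contradiction. So $h^N\le L\mathbf 1$ for some $L$.

*Step 2: paths with many small innovations carry little weight.* For $k\notin J$, let $T_{k,1}<T_{k,2}<\cdots$ be the times $t\ge0$ with $Z_t=k$. By (3.8),

$$\Lambda:=\theta B^s\max_{k\notin J}\sum_{m\ge0}\theta^m\|Q^m_{j,J\cup\{k\}}\|<\infty.$$

For $T=T_{k,1}$, the innovation $\varepsilon_T$ is independent of $(T,\Psi_T)$. Thus, for every $x$ and every Borel $\psi\ge0$,

$$\mathbb E_x\big[\theta^{T+1}\Psi_{T+1}\,\psi(\varepsilon_T)\big]\le\Lambda\,\mathbb E\psi(\varepsilon_0). \tag{3.9}$$

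Let $\mathcal B_{k,l}$ be the event that at least $l/2$ of the innovations at times $T_{k,1},\dots,T_{k,l}$ have modulus less than $\delta$. Put $p=\mathbb P(|\varepsilon_0|<\delta)$. There are at most $2^l$ ways to choose the small innovations. Applying (3.9) $l$ times with the strong Markov property, we get

$$\mathbb E_x\big[\theta^{T_{k,l}+1}\Psi_{T_{k,l}+1};\mathcal B_{k,l}\big]\le(2\Lambda\sqrt p)^l.$$

Applying the strong Markov property once more, at time $T_{k,l}+1$,

$$\sum_{n\le N}\theta^n\,\mathbb E_x[\Psi_n;\ T_{k,l}<n,\ \mathcal B_{k,l}]\le\Gamma_N(2\Lambda\sqrt p)^l.$$

Fix $\delta>0$ so small that $K\sum_{l\ge1}(2\Lambda\sqrt p)^l\le1/4$. Let $\mathcal R_n$ be the event that no $\mathcal B_{k,l}$ with $k\notin J$ and $T_{k,l}<n$ occurs. Then

$$\sum_{n\le N}\theta^n\,\mathbb E_{x_N}[\Psi_n;\mathcal R_n]\ge\tfrac12\Gamma_N-\tfrac14\Gamma_N=\tfrac14\Gamma_N. \tag{3.10}$$

*Step 3: change of the initial state.* Let $h\in[L,L']^K$, so that $h\ge h^N$. The variable $\Psi_n$ is a function of the regimes and the returns. Given the regimes, the joint density of the returns is $\prod_tf_{H_{t,Z_t}}(y_t)$. Hence (3.6) gives

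$$\mathbb E_{(z_N,h)}\Psi_n\ge\mathbb E_{x_N}\Big[\Psi_n\exp\Big(-\tfrac12\sum_{t<n}D_{t,Z_t}\Big)\Big].$$

Here $D$ compares the solutions started from $h^N$ and $h$. Under $\mathbb P_{x_N}$ we have $e_t=\varepsilon_t$, and $D_{0,k}\le L'/c$. On $\mathcal R_n\cap\{\Psi_n>0\}$, (3.5) yields

$$\sum_{t<n}D_{t,Z_t}\le\frac{KL'}{c}\sum_{l\ge0}(1+c_0\delta^2)^{-l/2}.$$

This bound does not depend on $n$, $N$ or $h$. Together with (3.10) it proves (3.7). ∎

### 3.3 Stability

Define

$$R(s)=\max\{\lambda(s),r_1(s),\dots,r_K(s)\}.$$

**Lemma 3.5.** *For every $\vartheta>R(s)$ there are $n\ge1$ and $b<\infty$ such that*

$$\mathbb E_x\|H_n\|^s\le\vartheta^n\|h\|^s+b\quad\text{for all }x=(z,h)\in S.$$

**Proof.** Fix $n$, and take a sequence of states with $\|h^i\|\to\infty$. After passing to a subsequence, Lemma 3.3 applies and $h^i/\|h^i\|\to\bar h$. Here $\|\bar h\|=1$, and $\bar h$ vanishes outside $I$.

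For $t<\tau$, the terms $g_j(y^i_t)$ stay bounded. For $t\ge\tau$, (2.3) and $\beta_j(y_t^i)\to a_{2j}$ give $H^i_{t+1}=A_tH^i_t+o(\|H^i_t\|)+O(1)$. So, on the event $\{\tau\wedge n=m\}$,

$$\frac{H^i_n}{\|h^i\|}\longrightarrow A_{n-1}\cdots A_m\Big(\bar h_j\prod_{t<m}\beta_j(y^\circ_t)\Big)_{j\in E}.$$

On this event, no regime $j$ with $\bar h_j>0$ is visited before time $m$. Dominated convergence, justified by (2.4), and the Markov property at time $m$ give

$$\limsup_{\|h\|\to\infty}\ \max_z\frac{\mathbb E_{(z,h)}\|H_n\|^s}{\|h\|^s}\le\sum_{m=0}^nM_{n-m}(s)\sum_{j\in E}\|Q_j^m\|.$$

The right side is less than $\vartheta^n$ when $n$ is large. On bounded sets of $h$, the expectation is bounded by (2.4). ∎

**Theorem 3.1.** *Let $\{y_t\}$ follow the model (2.1) under (A1) and (A2), and let $0<s<s^*$. The following hold for every initial state $x$.*

*(i) If $R(s)<1$, the chain has a unique invariant law $\mu$, the law of $X_t$ converges weakly to $\mu$, and*

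$$\lim_{t\to\infty}\mathbb E_x|y_t|^{2s}=\mathbb E_\mu|y_0|^{2s}<\infty.$$

*(ii) If $R(s)\ge1$, then $\mathbb E_x|y_t|^{2s}\to\infty$, and no stationary solution has $\mathbb E|y_0|^{2s}<\infty$.*

*(iii) In all cases, $\lim_{t\to\infty}\big(\mathbb E_x|y_t|^{2s}\big)^{1/t}=\max\{1,R(s)\}$.*

**Proof.** *(i)* The function $\lambda(\cdot)$ is an infimum of continuous functions, and $r_j(s')\le B^{s'-s}r_j(s)$ for $s'>s$. So $R(s')<1$ for some $s'\in(s,s^*)$. Lemma 3.5 and (2.4) give

$$\sup_t\mathbb E_x\|H_t\|^{s'}<\infty. \tag{3.11}$$

The chain is therefore tight. As it is Feller, it has an invariant law $\mu$.

We now couple the chains started at $x$ and $x'$. Their regimes move independently until they meet, and together afterwards. Before the meeting, the returns are drawn independently. After it, let $u$ be the smaller of the two current variances and let $D=D_{t,Z_t}$. With probability $e^{-D/2}$, both chains receive the return $e_t\sqrt u$, where $e_t$ has density $f$. Otherwise their returns are drawn independently from the normalized remainders of the two densities. By (3.6), these remainders are nonnegative.

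Let $\mathcal C$ be the set of pairs of states with equal regimes and both norms at most $L_0$. Start in $\mathcal C$, and consider the trajectory on which the first alternative is always used. It is driven by iid variables $e_t$. By (3.5), along this trajectory

$$\mathbb E\sum_tD_{t,Z_t}\le\frac{KL_0}{c}\sum_{l\ge0}\Big(\mathbb E\frac1{1+c_0\varepsilon_0^2}\Big)^l=:C_0<\infty.$$

Each $D_{t,k}$ is monotone in $t$ and each regime is visited infinitely often, so $D_{t,k}\to0$ almost surely for every $k$. The coupling follows this trajectory forever with probability $\mathbb E\exp(-\frac12\sum_tD_{t,Z_t})\ge e^{-C_0/2}$.

Let $\mathcal S$ be the event that the regimes eventually agree and $H_{t,k}/H'_{t,k}\to1$ for all $k$. Its conditional probability given the past is at least $e^{-C_0/2}$ whenever the pair is in $\mathcal C$. By Lévy's zero–one law, $\mathcal S$ holds almost surely on the event that $\mathcal C$ is visited infinitely often. By (3.11), the probability of that event tends to one as $L_0\to\infty$. Hence $\mathbb P(\mathcal S)=1$.

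Consequently $\mathbb E_x\varphi(X_t)-\mathbb E_{x'}\varphi(X_t)\to0$ for every bounded $\varphi$ that is Lipschitz in $(\log h_k)_k$. Integrating over $x'$ with respect to $\mu$ proves weak convergence and uniqueness. The moments converge because (3.11) gives uniform integrability.

*(ii)* By (2.5) it suffices to treat $v_t=\mathbb E\|H_t\|^s$. By (2.4), from any state the chain enters $\{\min_jh_j\ge L\}$ in one step with probability at least some $q_L>0$.

If $\lambda(s)>1$, Lemma 3.2 therefore gives, for any initial law,

$$v_t\ge c'\lambda(s)^t\qquad(t\ge1). \tag{3.12}$$

Both claims follow in this case.

Now let $\lambda(s)\le1$. By Lemma 3.1(c) and (3.4), $R(s')<1$ for all small $s'>0$. By part (i), $X_t$ converges in law to the unique invariant law $\mu$. By Fatou's lemma, it remains to prove that $\mathbb E_\mu\|H_0\|^s=\infty$. There are two cases.

Suppose first that $\lambda(s)=1$. Choose $L_0$ with $\mu(\|h\|\le L_0)>0$, and take $L$ from Lemma 3.2. Decompose according to the last time $m<t$ at which $\|H_m\|\le L_0$, and require $\min_jH_{m+1,j}\ge L$. This gives

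$$\mathbb E_\mu\|H_t\|^s\ge t\,\mu(\|h\|\le L_0)\,q_L\,c'.$$

The left side does not depend on $t$, so it is infinite.

Suppose next that $\lambda(s)<1\le r=r_j(s)$ for some $j$. By Lemma 3.1(a), Lemma 3.4 applies. We use it with $\theta=1/r\le1$. For each $z\notin J$, choose a path $z_0,\dots,z_m=z$ of positive probability with $z_0\in J$ and $z_1,\dots,z_m\notin J$. Put

$$\nu_z(\cdot)=\mathbb P_\mu(Z_0=z_0,\dots,Z_m=z_m,\ X_m\in\cdot\,).$$

By (2.4), there are $L'$ and $q>0$ such that $\nu_z(\{z\}\times[L,L']^K)\ge q$ for all $z\notin J$.

Take $z=z_N$ and $t\ge N+m$. For $0\le n\le N$, consider the event that the regimes follow the chosen path from time $t-n-m$ to time $t-n$, and lie outside $J$ at times $t-n,\dots,t-1$. These events are disjoint, since $t-n-m$ is the last visit to $J$ before $t$. Moreover $H_{t,j}\ge c\prod_{l=t-n}^{t-1}\beta_j(y_l)$. Hence

$$\mathbb E_\mu\|H_t\|^s\ge c^s\sum_{n\le N}\nu_{z_N}(Q^n_{j,J}1)\ge c^s\nu_{z_N}(G_N)\ge c'\Gamma_N.$$

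Letting $N\to\infty$ completes the proof of (ii).

*(iii)* Lemma 3.5 and (2.4) give $\limsup v_t^{1/t}\le\max\{1,R(s)\}$. In view of $v_t\ge c^s$ and (3.12), only the lower bound for $R(s)=r=r_j(s)>\max\{1,\lambda(s)\}$ remains.

Apply Lemma 3.4 with $\theta=\theta_0$. For $L'$ large, $\mathbb P_x(X_d\in\{z\}\times[L,L']^K)>0$ for every $z$. Since $v_{d+n}\ge c^s\,\mathbb E_x[Q^n_{j,J}1(X_d)]$, we obtain for large $N$

$$\sum_{n\le N}\theta^nv_{d+n}\ge c'\Gamma_N\ge c'(\theta r)^N.$$

Fix $\eta\in(0,1)$. By the upper bound, and because $\theta r>1$, the terms with $n\le(1-\eta)N$ add up to $o((\theta r)^N)$. By the last inequality in (2.5), each remaining term is at most $C^{\eta N}\theta^Nv_{d+N}$, with $C\ge1$ independent of $\eta$. Thus $\liminf v_t^{1/t}\ge rC^{-\eta}$. Let $\eta\to0$ and use (2.5). ∎

**Remark 3.1.** If $\lambda(s)\le1$ for some $s$, the proof of (ii) shows that a unique stationary solution exists whatever the small shock components are. These components can remove moments of that solution, but they cannot remove the solution itself.

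### 3.4 The second moment

Let $\mathbf A$ be the $K^2\times K^2$ matrix whose $(l,k)$ block is

$$p_{kl}\big(\mathbf a_1\mathbf e_k'+\operatorname{diag}(\mathbf a_2)\big).$$

This is the matrix of [13] for the MS-GARCH model formed by the large shock components. Let $\bar{\mathbf A}$ be obtained from it by replacing each $a_{2j}$ with $\max\{a_{2j},b_{2j}\}$. Let $\omega$ have the coordinates

$$\omega_j=\max\{a_{0j},b_{0j}\}+8e^{-2}\gamma_j^{-2}\max\{b_{1j}-a_{1j},0\}.$$

**Corollary 3.1.** *Under (A1) and (A2):*

*(a) $\mathbb Ey_t^2$ has a finite limit if and only if $\rho(\mathbf A)<1$ and $r_j(1)<1$ for every $j$. Otherwise $\mathbb Ey_t^2\to\infty$.*

*(b) If $b_{2j}\rho(P_j)<1$ for every $j$, and in particular if all $b_{2j}\le1$, the limit is finite if and only if $\rho(\mathbf A)<1$.*

*(c) If $\rho(\bar{\mathbf A})<1$, then $\lim\mathbb Ey_t^2\le\sum_k\mathbf e_k'\mathbf m_k$, where $\mathbf m_1,\dots,\mathbf m_K$ are the blocks of $(I-\bar{\mathbf A})^{-1}(\pi\otimes\omega)$.*

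**Proof.** Stack the vectors $\mathbb E[\Phi_t\mathbf 1\,1_{\{Z_t=k\}}]$, $k\in E$. The resulting vector is multiplied by $\mathbf A$ at each step, so $\lambda(1)=\rho(\mathbf A)$. Part (a) is now Theorem 3.1 with $s=1$. Part (b) follows from (3.4) and Lemma 3.1(a).

For (c), (2.2) gives $g_j(y)\le\omega_j+a_{1j}y^2$. Take $Z_0\sim\pi$. The stacked vectors $\mathbb E[H_t1_{\{Z_t=k\}}]$, denoted by $\mathbf m^{(t)}$, then satisfy $\mathbf m^{(t+1)}\le\pi\otimes\omega+\bar{\mathbf A}\mathbf m^{(t)}$. Iterating this inequality, as in [1] and [3], gives the bound. ∎

## 4 Examples and Limits of Matrix Conditions

In this section the innovations are standard normal. We begin with an explicit lower bound for $r_j(s)$. Let $k\neq j$, and suppose that the denominator of

$$\sigma_k^2=\frac{\max\{a_{0k},b_{0k}\}}{1-\max\{a_{1k},b_{1k}\}-\max\{a_{2k},b_{2k}\}}$$

is positive. If the regime is held at $k$, then $\limsup\mathbb EH_{t,k}\le\sigma_k^2$, and so $\limsup\mathbb E|y_t|\le\sigma_k\sqrt{2/\pi}$. By (2.2), $\beta_j(y)\ge b_{2j}e^{-\gamma_j|y|}$. Restricting (3.3) to paths that stay at $k$ and applying Jensen's inequality, we get

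$$r_j(s)\ge p_{kk}\,b_{2j}^s\exp\big(-s\gamma_j\sigma_k\sqrt{2/\pi}\big). \tag{4.1}$$

The matrix $\mathbf C$ of [3] is nonnegative and does not contain the coefficients $b_{2j}$. Its row sums are

$$b_{1j}+(1+\delta)|a_{1j}-b_{1j}|+a_{2j},$$

where $\delta>0$ is an arbitrarily small constant.

**Example 4.1 (stable regimes with infinite variance).** The simulation model of [3] has $p_{11}=0.85$, $p_{22}=0.95$ and the following coefficients.

| $j$ | $a_{0j}$ | $a_{1j}$ | $a_{2j}$ | $b_{0j}$ | $b_{1j}$ | $b_{2j}$ | $\gamma_j$ |
|---|---|---|---|---|---|---|---|
| 1 | 2.2 | 0.75 | 0.15 | 0.7 | 0.3 | 0.2 | 2 |
| 2 | 0.4 | 0.15 | 0.1 | 0.2 | 0.1 | 0.2 | 0.5 |

Here $\rho(\mathbf A)=\lambda(1)\le\mathbb E\|A_0\|=0.9$, so the model is stable by Corollary 3.1(b).

Now change only $b_{21}$, to the value 4. Each regime run alone is still stable, because $R(1)=a_{1j}+a_{2j}$ when $K=1$. The row sums of $\mathbf C$ are at most $0.9+0.45\delta$, so $\rho(\mathbf C)<1$ for $\delta<2/9$. However, $\sigma_2\sqrt{2/\pi}<0.626$, and (4.1) gives

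$$r_1(1)\ge0.95\cdot4\cdot e^{-1.252}>1.08.$$

By Theorem 3.1, $\mathbb Ey_t^2\ge1.08^t$ for all large $t$, although a unique stationary solution exists by Remark 3.1. So $\rho(\mathbf C)<1$ is not sufficient for stability. With the slope $\gamma_1=0.1$, (4.1) gives $r_1(1)>1$ already for $b_{21}=1.13$.

**Example 4.2 (the condition of [3] is not necessary).** Let $K=1$, $a_{11}=a_{21}=0.1$ and $b_{11}=1$. Then $\rho(\mathbf C)>2$, whereas $R(1)=0.2$ and the model is stable.

It is natural to ask whether some other matrix could replace $\mathbf C$. Recall that a set is semialgebraic if it is defined by a finite Boolean combination of polynomial inequalities, and that a function is semialgebraic if its graph is. We use two standard facts; see [6].

1. Sets defined from semialgebraic sets by quantifying over real variables are semialgebraic.
2. A semialgebraic function of one variable has a convergent Puiseux expansion on a right neighbourhood of zero.

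**Proposition 4.1.** *For $K=2$, the set of parameters satisfying (A1) for which $\sup_t\mathbb Ey_t^2<\infty$ is not semialgebraic. In particular, it is not of the form $\{\rho(\mathbf M)<1\}$ for any finite matrix $\mathbf M$ whose entries are semialgebraic functions of the parameters.*

**Proof.** Take all $p_{ij}=1/2$, all $a_{0j}=b_{0j}=1$, $\gamma_1=\gamma$, $\gamma_2=1$, and

$$a_{11}=b_{11}=a_{21}=\tfrac14,\qquad b_{21}=b>\tfrac14,\qquad a_{12}=b_{12}=a_{22}=b_{22}=\alpha\in(0,\tfrac14).$$

Then $\lambda(1)\le1/2$ and $r_2(1)\le\alpha/2$. So the model is stable exactly when $r_1(1)<1$.

The function $\beta_1$ is decreasing in $|y|$. In regime 2 we have $H_{t+1,2}=1+\alpha(1+\varepsilon_t^2)H_{t,2}\ge1$. If $\alpha(1+L)<1$, the bound $H_{t,2}\le h^*:=(1-\alpha(1+L))^{-1}$ is preserved in regime 2 as long as $\varepsilon_t^2\le L$. Hence

$$\tfrac12\,\mathbb E\big[\beta_1(\varepsilon_0\sqrt{h^*});\ \varepsilon_0^2\le L\big]\le r_1(1)\le\tfrac12\,\mathbb E\beta_1(\varepsilon_0).$$

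Letting $\alpha\to0$ and then $L\to\infty$, we find

$$\lim_{\alpha\to0}r_1(1)=\tfrac18+\tfrac12(b-\tfrac14)F(\gamma),\qquad F(\gamma)=1-\mathbb E\tanh(\gamma|\varepsilon_0|/2).$$

The supremum of the values $b$ for which the model is stable for all small $\alpha$ is therefore $\frac14+\frac7{4F(\gamma)}$. If the stability region were semialgebraic, then $F$ would be semialgebraic by the first fact.

All derivatives of $\tanh$ are bounded on the real line. So, as $\gamma\downarrow0$, $F$ has the asymptotic expansion

$$1-\sum_{n\ge1}t_n\,\mathbb E|\varepsilon_0|^n\,(\gamma/2)^n,$$

where the $t_n$ are the Taylor coefficients of $\tanh$. We have $\limsup|t_n|^{1/n}=2/\pi$ and $(\mathbb E|\varepsilon_0|^n)^{1/n}\to\infty$, so this series has radius of convergence zero. Asymptotic expansions are unique, and this contradicts the second fact.

The last assertion follows because $\{\rho(\mathbf M)<1\}$ is semialgebraic by the first fact. ∎

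## 5 Conclusion

We have given a necessary and sufficient condition for the moments of the MS-CGARCH model to remain bounded, and we have found their growth rate when it fails. The condition has one part for the large shock components and one part for each inactive regime. For the variance, the second part is automatic when all $b_{2j}\le1$. In general it depends on the slopes and on the dynamics of the other regimes, and Proposition 4.1 shows that it cannot be replaced by a semialgebraic matrix test.

The boundary cases $a_{1j}=0$ and $a_{2j}=0$ are not covered. In the first, a large return need not raise the variance of every regime. In the second, it can erase the variance accumulated by an inactive regime. These cases, and the exact tail behaviour of the stationary solution, are left open.

## References

[1] Abramson, A., Cohen, I. (2007). On the stationarity of Markov-switching GARCH processes. *Econometric Theory*, 23, 485–500.

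[2] Aknouche, A., Francq, C. (2022). Stationarity and ergodicity of Markov switching positive conditional mean models. *Journal of Time Series Analysis*, 43, 436–459.

[3] Alemohammad, N., Rezakhah, S., Alizadeh, S. H. (2016). Markov switching component GARCH model: stability and forecasting. *Communications in Statistics – Theory and Methods*, 45, 4332–4348. arXiv:1303.5525.

[4] Alemohammad, N., Rezakhah, S., Alizadeh, S. H. (2016). Markov switching asymmetric GARCH model: stability and forecasting. arXiv:1603.01795.

[5] Bauwens, L., Storti, G. (2009). A component GARCH model with time varying weights. *Studies in Nonlinear Dynamics and Econometrics*, 13(2).

[6] Bochnak, J., Coste, M., Roy, M.-F. (1998). *Real Algebraic Geometry*. Berlin: Springer.

[7] Bollerslev, T. (1986). Generalized autoregressive conditional heteroskedasticity. *Journal of Econometrics*, 31, 307–327.

[8] Cline, D. B. H., Pu, H. H. (2004). Stability and the Lyapounov exponent of threshold AR-ARCH models. *Annals of Applied Probability*, 14, 1920–1949.

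[9] Ding, Z., Granger, C. W. J. (1996). Modeling volatility persistence of speculative returns: a new approach. *Journal of Econometrics*, 73, 185–215.

[10] Douc, R., Doukhan, P., Moulines, E. (2013). Ergodicity of observation-driven time series models and consistency of the maximum likelihood estimator. *Stochastic Processes and their Applications*, 123, 2620–2647.

[11] Doukhan, P., Neumann, M. H. (2019). Absolute regularity of semi-contractive GARCH-type processes. *Journal of Applied Probability*, 56, 91–115.

[12] Engle, R. F. (1982). Autoregressive conditional heteroscedasticity with estimates of the variance of United Kingdom inflation. *Econometrica*, 50, 987–1007.

[13] Haas, M., Mittnik, S., Paolella, M. S. (2004). A new approach to Markov-switching GARCH models. *Journal of Financial Econometrics*, 2, 493–530.

[14] Kesten, H. (1973). Random difference equations and renewal theory for products of random matrices. *Acta Mathematica*, 131, 207–248.

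[15] Liu, J.-C. (2006). Stationarity of a Markov-switching GARCH model. *Journal of Financial Econometrics*, 4, 573–593.

[16] Meitz, M., Saikkonen, P. (2008). Stability of nonlinear AR-GARCH models. *Journal of Time Series Analysis*, 29, 453–475.

[17] Tai, W. (2026). Spectral characterisation of covariance existence in Markov-switching affine recurrences. arXiv:2607.09994.
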